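# Entangling Dynamical Systems: Sharp Limits of Graphical Criteria for Parameter Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanism sparsity seeks the physical parameters of a dynamical system by choosing an exact model with the fewest edges from parameters to state variables. Baumgartner et al. (2026) state a graphical criterion under which this succeeds for every path-connected system with a sufficiently variable Jacobian. We show that the criterion is not sufficient, and we determine what a causal graph can guarantee. For every graph with $p$ parameters, $d$ driven state variables and matching number $\nu$, we construct a system that meets all the assumptions and has an exact, fully entangled model with $p+d-\nu$ edges. No system allows fewer, and local causal graphs do not remove the obstruction. If every edge is active at a dense set of points, disentanglement conditional on the state can be guaranteed, and we give a necessary and sufficient graphical criterion for it. Finally, any system whose next state is a diffeomorphic function of its parameters acquires an exact model with a diagonal graph when a suitable passive memory is added to its state.

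**Keywords:** causal representation learning, system identification, mechanism sparsity, conserved quantities

## 1 Introduction

Classical system identification fits the parameters of equations that are known in advance. Representation learning instead encodes a trajectory into a latent vector and learns the transition map that uses it (Yao et al., 2024). This removes the need for known equations, but many latent parametrisations then explain the same data. Baumgartner et al. (2026) propose to choose among them by mechanism sparsity (Lachapelle et al., 2022, 2024). Their main theorem asserts that the true parameters are recovered whenever no parameter's children are all children of one other parameter. They relax this criterion further using state-dependent graphs. We ask how much any criterion of this kind can guarantee.

Our starting point is that a latent vector only has to stay constant along a trajectory. Parameters have this property, but so does any conserved quantity, such as the energy of an oscillator. A model that mixes conserved quantities into its latents uses a different basis of parameter space at each state. Variability across states then no longer prevents cancellations in the Jacobian, because the basis can follow the variation.

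We determine the exact extent of this freedom. Our contributions are:

- **A sharp bound for every graph.** The fewest edges an exact model can have, over all admissible systems with a given graph, is the edge-cover number of that graph. With two or more parameters, no global or local graphical criterion guarantees disentanglement.
- **An exact criterion under stronger faithfulness.** When every edge is active at a dense set of points, we characterise the graphs that guarantee disentanglement conditional on the state.
- **A construction that leaves the physics unchanged.** Passive memory reduces the sparsest graph of any system with invertible one-step parameter dependence to a diagonal, including for analytic systems.

## 2 Limits on the Identifiability of System Parameters

This section states the two graphical results. Their proofs are in Appendix B.

### 2.1 Problem Setting

A system has a state space $\mathcal X$, an open parameter space $\Theta\subseteq\mathbb R^p$ and a $C^1$ transition map:

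$$x_{t+1}=f(x_t,\theta),\qquad h(x_0,\theta)=(x_0,\dots,x_T).$$

The state space is a connected open subset of a Euclidean space or of a cylinder. In the latter case one coordinate is an angle. Every state may be an initial state, which is the most favourable case for identification.

The graph $\mathcal G$ contains the edge $(a,i)$ when $\partial f_a/\partial\theta_i$ is not identically zero, and $\|\mathcal G\|_0$ counts its edges. A state coordinate is *driven* if it has a parent in $\mathcal G$. Undriven coordinates, such as the positions in a discretised mechanical system, play no part in the criteria of Baumgartner et al. We omit them from $\mathcal G$ and do not restrict their number.

A *graph* is therefore a bipartite graph on $p$ parameters and $d$ driven coordinates, with no isolated vertex. We regard $\nabla_\theta f$ as a $d\times p$ matrix, and write $\mathbb R^{\mathcal G}$ for the space of such matrices that vanish off $\mathcal G$. A system is *admissible* if it satisfies the following three assumptions.

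**Assumption 1 (Injectivity).** For every $x_0$, the map $\theta\mapsto h(x_0,\theta)$ is injective.

**Assumption 2 (Path Connectedness).** Every state can be reached exactly from every other state by finitely many transitions, with the parameter chosen freely at each one.

**Assumption 3 (Sufficient Variability).** For every $\theta$, the matrices $\nabla_\theta f(x,\theta)$, $x\in\mathcal X$, span $\mathbb R^{\mathcal G}$.

These imply the assumptions that Baumgartner et al. place on the system. In particular, Assumption 2 gives a transition in each direction across any partition of $\mathcal X$ into two non-empty sets.

A system $\hat f$ on $\mathcal X$, with parameter space $\hat\Theta\subseteq\mathbb R^p$ and graph $\hat{\mathcal G}$, is an *exact model* if

$$h(x,\theta)=\hat h(x,v(x,\theta))$$

for a $C^1$ *entanglement map* $v$ such that each $v(x,\cdot):\Theta\to\hat\Theta$ is a diffeomorphism. Differentiating the first transition gives

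$$\nabla_{\hat\theta}\hat f=\nabla_\theta f\,(\nabla_\theta v)^{-1},\tag{1}$$

so both systems have the same driven coordinates.

The model is *conditionally disentangled* if $\nabla_\theta v$ is everywhere *monomial*, meaning that it has one non-zero entry in each row and column. This is weaker than disentanglement, which also requires $v$ to be independent of $x$.

Theorem 1 of Baumgartner et al. asserts that an exact model with $\|\hat{\mathcal G}\|_0\le\|\mathcal G\|_0$ is disentangled whenever $\mathcal G$ satisfies the *intersection criterion*

$$\bigcap_{a\in\mathrm{Ch}(i)}\mathrm{Pa}(a)=\{i\}\quad\text{for every }i.\tag{2}$$

Equivalently, no child set $\mathrm{Ch}(i)$ is contained in another.

Their proof relies on their Lemma 1, which claims that path connectedness makes $v$ independent of $x$. Consistency along a trajectory gives $v(x',\theta)=v(x,\theta)$ when $x'=f(x,\theta)$. The proof of the lemma uses this identity for every $\theta$, including those that do not carry $x$ to $x'$. Section 4 gives a small counterexample to both the lemma and the theorem.

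### 2.2 The Edge-Cover Bound

An *edge cover* of $\mathcal G$ is a set of its edges that touches every vertex. If $\nu(\mathcal G)$ is the size of a largest matching, the smallest edge cover has size (Gallai, 1959)

$$\rho(\mathcal G)=p+d-\nu(\mathcal G).$$

**Theorem 1 (Edge-Cover Bound).** *Let $\mathcal G$ be any graph.*

1. *If a system with graph $\mathcal G$ satisfies Assumption 1, every exact model has at least $\rho(\mathcal G)$ edges.*
2. *For every edge cover $\mathcal H\subseteq\mathcal G$, there are an admissible $C^\infty$ system with graph $\mathcal G$ and an admissible $C^\infty$ exact model with graph $\mathcal H$, such that every $\hat\theta_j$ depends on every $\theta_i$. Both are affine in their parameters, and they agree over every horizon.*

Taking a smallest cover gives a model that minimises the edge count and is fully entangled. Hence, for $p\ge2$, there is no condition on $\mathcal G$ that can replace (2).

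Unless $\mathcal G$ is a disjoint union of stars, we have $\rho(\mathcal G)<\|\mathcal G\|_0$. In that case *no* sparsest exact model of the constructed system is even conditionally disentangled. Indeed, the permutation in a monomial $\nabla_\theta v$ is constant on the connected set $\mathcal X\times\mathbb R^p$. By (1), such a model has graph $\mathcal G$ up to relabelling.

### 2.3 State-Dependent Local Causal Graphs

Baumgartner et al. also divide the state space into regions, each with its own graph $\mathcal G_l$. They impose sparsity and variability within each region and intersect the resulting constraints. The construction withstands all of these requirements at once. Here a local graph may have isolated vertices.

**Corollary 1 (Local Graphs).** *Let $\mathcal G_1,\dots,\mathcal G_b$ have union $\mathcal G$, and let $\mathcal H_l\subseteq\mathcal G_l$ touch every vertex that $\mathcal G_l$ touches. There are an admissible $C^\infty$ system, an admissible exact model, and disjoint open regions $\mathcal X_l$ whose closures cover $\mathcal X$, such that:*

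1. *on $\mathcal X_l$, the Jacobians of the system and of the model span $\mathbb R^{\mathcal G_l}$ and $\mathbb R^{\mathcal H_l}$ respectively;*
2. *at every state, the model's Jacobian has no more non-zero entries than the system's;*
3. *every $\hat\theta_j$ depends on every $\theta_i$.*

### 2.4 An Exact Graphical Criterion

The systems in Theorem 1 switch their edges on and off. It is natural to exclude this by strengthening faithfulness.

**Assumption 4 (Pointwise Faithfulness).** The support of $\nabla_\theta f(x,\theta)$ equals $\mathcal G$ on a dense subset of $\mathcal X\times\Theta$.

Every analytic system with connected $\Theta$ satisfies Assumption 4. For a set $I$ of parameters, let $U(I)$ be the set of coordinates with exactly one parent in $I$.

**Theorem 2 (Unique-Parent Criterion).** *For a graph $\mathcal G$, the following are equivalent.*

1. *For every admissible system with graph $\mathcal G$ that satisfies Assumption 4, every exact model with $\|\hat{\mathcal G}\|_0\le\|\mathcal G\|_0$ is conditionally disentangled.*
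2. *Every set $I$ of at least two parameters satisfies*
$$|U(I)|>\max_{i\in I}|\mathrm{Ch}(i)|.\tag{3}$$

*Even when (3) holds, some system as in statement 1 has an exact model with graph $\mathcal G$ in which every latent depends on the state.*

A latent that mixes the parameters in $I$ must influence all of $U(I)$, since nothing can cancel there. This makes (3) sufficient. The main work is the converse. For a minimal violating set, the cancellations needed to beat or match the true edge count can hold at every state, without breaking any of the four assumptions.

Criterion (2) allows as many as $\binom{d}{\lfloor d/2\rfloor}$ parameters, by taking all child sets of size $\lfloor d/2\rfloor$. Criterion (3) allows far fewer.

**Corollary 2 (Capacity).** *If $\mathcal G$ satisfies (3), then $p\le d$. Equality holds only when $\mathcal G$ is a perfect matching.*

## 3 Entangling Parameters with Passive Memory

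The preceding constructions design the parameter-dependent mechanisms. The next result takes those mechanisms as given. It only adds coordinates that have no parameter parents and never act back on the original state.

**Theorem 3 (Passive Memory).** *Let $f:\mathbb R^p\times\mathbb R^p\to\mathbb R^p$ be smooth, with $f(x,\cdot)$ a diffeomorphism of $\mathbb R^p$ for every $x$, and suppose that $f$ depends on $x$. There is a smooth map $r:\mathbb R^{3p}\to\mathbb R^{2p}$ such that the system*

$$x'=f(x,\theta),\qquad \mu'=r(x,\mu)$$

*on $\mathbb R^{3p}$ satisfies Assumptions 1 and 2 and has an exact model with a diagonal graph. If $f$ is analytic, so are $r$ and the model.*

If $f$ does not depend on $x$, then $\hat\theta=f(\theta)$ already gives a diagonal model.

The enlarged system has the same parameter Jacobian as $f$. It therefore inherits the graph of $f$, and Assumptions 3 and 4 whenever $f$ satisfies them. If $f$ has more than $p$ edges, no sparsest exact model is conditionally disentangled. Within this class, no further variability or genericity condition on the driven mechanisms alone can restore the guarantee.

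## 4 Examples

**An analytic system with no undriven coordinates.** Take $x\in\mathbb R^4$, $\theta\in\mathbb R^2$ and $E=(x_1-\theta_1)^2$, with

$$
\begin{aligned}
x_1'&=2\theta_1-x_1, & x_3'&=x_3+e^{2x_1}(\theta_2+E),\\
x_2'&=x_2+e^{x_1}\theta_2, & x_4'&=x_4+e^{3x_1}(\theta_2+E).
\end{aligned}
$$

The child sets are $\{1,3,4\}$ and $\{2,3,4\}$, so (2) holds. One transition determines $\theta$. The six Jacobian entries

$$2,\quad e^{x_1},\quad e^{2x_1},\quad 2(\theta_1-x_1)e^{2x_1},\quad e^{3x_1},\quad 2(\theta_1-x_1)e^{3x_1}$$

are linearly independent functions of $x_1$, which gives Assumption 3.

To reach a target, use $\theta_1$ to send $x_1$ through $0,1,2$ and then to its target value. On the last three transitions, $\theta_2$ moves $(x_2,x_3,x_4)$ along $(1,1,1)$, $(e,e^2,e^3)$ and $(e^2,e^4,e^6)$. These form a basis, so Assumption 2 holds.

Since $E$ is conserved, $\hat\theta=(\theta_1,\theta_2+E)$ gives an exact, entangled model. Its child sets are $\{1,2\}$ and $\{2,3,4\}$. It has five edges where the true system has six.

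**Dense analytic systems.** Let $\mathcal G$ have $p=d$ and contain a perfect matching. Put $f(x,\theta)=x+J(x)\theta$. On each edge let $J_{ai}(x)=\sin(m_{ai}x_1)$, with distinct positive integers $m_{ai}$, and add $p+1$ on the edges of the matching. Set the other entries to zero.

Up to a permutation, $J(x)$ is strictly diagonally dominant, so it is invertible. Its entries on $\mathcal G$ are linearly independent functions. Theorem 3 therefore gives an admissible analytic system with graph $\mathcal G$ and an exact model with $p$ edges. For the complement of the diagonal, which satisfies (2), the count falls from $p(p-1)$ to $p$.

**Small graphs.** Two parameters satisfy (3) exactly when each has more private children than the pair has shared children. The dual-particle and springs graphs of Baumgartner et al. satisfy (2), but violate (3) at any two parameters with a common child. They have 6 and 12 edges, with edge-cover numbers 4 and 6. These statements concern the graphs, with each node read as a scalar, and not the particular simulators.

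## 5 Related Works

The closest work is Baumgartner et al. (2026), whose setting and terminology we use. It builds on the view of parameter estimation as representation learning (Yao et al., 2024) and on mechanism sparsity (Lachapelle et al., 2022, 2024). Our examples do not affect the theorems of Lachapelle et al. There, the change of representation does not depend on the conditioning variables that supply the variability.

Jacobian sparsity has also been studied for static mixing functions. Zheng et al. (2022) give an intersection condition and an overlap condition. The latter resembles (3), but subtracts the rank of the overlap from the size of the union of supports, whereas (3) subtracts the number of overlapping rows. Zheng et al. (2026) work with a weaker structural condition. Matthes et al. (2025) assume a sparsity gap between aligned and misaligned bases, and observe that small overlaps ensure it. Our proof that (3) is sufficient is a counting argument of their kind. The new part of Theorem 2 is necessity in the presence of sufficient variability and path connectedness. The sets $U(I)$ are the unique neighbours familiar from expander codes (Sipser and Spielman, 1996).

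Conserved quantities are known to matter for identification. Ovchinnikov et al. (2020) show that structural and input–output identifiability agree when there are no rational first integrals. Shumaylov et al. (2025) show that an analytic first integral prevents the discovery of a vector field from one trajectory. Adding filter states to create a constant of motion is an idea from observer design (Ortega et al., 2015), and our constructions use it. These works do not address the sparsest graph of an exact model.

## 6 Conclusion

Path connectedness and sufficient variability do not make the parameter graph identifiable. Every edge cover of the true graph can occur as the graph of an exact model, and the edge-cover number is the exact lower limit. Pointwise faithfulness restores conditional disentanglement precisely under the unique-parent criterion. Unconditional disentanglement needs further assumptions on the dynamics or the model.

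**Limitations and future work.** These are worst-case results, and the memory in Theorem 3 is tailored to $f$. They do not contradict the experiments of Baumgartner et al. As in their theory, we count only parameter edges, although their implementation also penalises edges between states. The converse in Theorem 2 uses smooth, non-analytic systems. For analytic systems, Section 4 establishes necessity of (3) for square graphs that contain a perfect matching. We leave the general analytic case open.

## Appendix A. Useful Definitions

We write $\mathrm{Id}$ for the identity and $E_{ij}=e_ie_j^\top$ for a matrix unit of the appropriate size. A matrix in $\mathbb R^{\mathcal G}$ has *full support* if it is non-zero on every edge.

**Definition 1 (Stage).** A stage consists of matrices $M^-,M^+\in\mathbb R^{p\times p}$ and smooth maps $J:[0,1]\to\mathbb R^{d\times p}$ and $L:[0,1]\to\mathbb R^{p\times d}$. For every $t$, we require that $M(t)=(1-t)M^-+tM^+$ is invertible and that

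$$M^--M^+=L(t)J(t).$$

Its *reverse* exchanges $M^-$ with $M^+$ and uses $J(1-t)$ and $-L(1-t)$. A stage is *still* if $M^-=M^+=M$, $J$ is constant and $L=0$. We write a still stage as $[J,M]$.

Here $J$ will be the parameter Jacobian and $M$ the Jacobian of the entanglement map. The displayed identity says that the change in $M\theta$ can be computed from the observed increment $J\theta$.

**Definition 2 (Schedule).** A schedule is a sequence of stages $k=0,\dots,m-1$ such that $M_k^+=M_{k+1}^-$ cyclically and the last stage is still. The matrices $J$ of its still stages must have no common non-zero null vector, and their columns together must span $\mathbb R^d$.

## Appendix B. Formal Proofs

### B.1 Supporting Lemmas

**Lemma 1 (Conserved Latents).** *Let $v$ be $C^1$, with each $v(x,\cdot)$ a diffeomorphism onto $\hat\Theta$, and suppose that $v(f(x,\theta),\theta)=v(x,\theta)$. Then*

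$$\hat f(x,\hat\theta)=f\big(x,v(x,\cdot)^{-1}(\hat\theta)\big)$$

*is an exact model over every horizon. It inherits Assumptions 1 and 2, and is smooth or analytic whenever $f$ and $v$ are.*

*Proof.* Along a trajectory, $v(x_t,\theta)=v(x_0,\theta)$, so $\hat f(x_t,v(x_0,\theta))=x_{t+1}$. The two systems have the same transitions, and $v(x_0,\cdot)$ is bijective. This transfers both assumptions. Regularity follows from the inverse function theorem. ∎

**Lemma 2 (Realisation).** *Every schedule yields a $C^\infty$ system with $\Theta=\mathbb R^p$ and a $C^\infty$ model that is exact over every horizon. Both are affine in their parameters and satisfy Assumptions 1 and 2.*

*The state contains an undriven angle. Apart from finitely many points, its circle consists of open arcs assigned to the stages in order. Over an arc of stage $k$,*

$$\nabla_\theta f=gJ_k(t),\qquad \nabla_\theta v=M_k(t),\qquad \nabla_{\hat\theta}\hat f=gJ_k(t)M_k(t)^{-1}.\tag{4}$$

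*Here $g>0$ and $t$ depend only on the angle, and every $t\in[0,1]$ occurs for every stage. At the remaining angles, both transition Jacobians vanish and $\nabla_\theta v$ is one of the $M_k^\pm$.*

*Proof.* **Step 1: interpolation.** Let $V$ be the span of the columns of all the differences $M_k^--M_k^+$. Composing each $L_k$ with the orthogonal projection onto $V$, we may assume that its range lies in $V$. Put $n=4m$ and $N=n+12$.

Choose a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Put $\psi(u)=\chi(u+1)-\chi(u)$. Then $\psi$ is supported in $[1,3]$ and $\sum_{j\in\mathbb Z}\psi(u+j)=1$. Let $g_\ell$ be smooth, positive on $(0,\ell)$ and zero elsewhere.

For $s=4k+u$ with $0\le k<m$ and $u\in[0,4]$, put $t=\chi(u)$ and

$$\mathsf J(s)=g_4(u)J_k(t),\qquad \mathsf M(s)=M_k(t),\qquad \mathsf L(s)=\frac{\psi(u)}{g_4(u)}L_k(t),$$

with $\mathsf L(s)=0$ for $u\notin[1,3]$. On $[n,N]$, which we also assign to the last stage, put

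$$\mathsf J(s)=g_{12}(s-n)J_{m-1},\qquad \mathsf M(s)=M_0^-,\qquad \mathsf L(s)=0.$$

These maps extend smoothly with period $N$, and

$$\mathsf M(s)-\mathsf M(s+1)=\mathsf L(s)\mathsf J(s).\tag{5}$$

Indeed, both sides equal $\psi(u)(M_k^--M_k^+)$ at $s=4k+u$, and both vanish on $[n,N]$.

**Step 2: the system and its invariant.** Choose a smooth $N$-periodic $\beta$ with values in $[0,1]$. Within one period, let it equal $1$ on $[n+5,n+7]$ and vanish outside $(n+4,n+8)$. On $\mathcal X=(\mathbb R/N\mathbb Z)\times\mathbb R^d\times V$, define

$$
\begin{aligned}
s'&=s+1+\beta(s)\sin^2y_1,\\
y'&=y+\mathsf J(s)\theta,\\
z'&=z+\big(\mathsf L(s-1)-\mathsf L(s'-1)\big)y.
\end{aligned}
$$

Only $y$ is driven. The quantity $w=z+\mathsf L(s-1)y$ satisfies

$$w'=w+\mathsf L(s'-1)\mathsf J(s)\theta=w+\big(\mathsf M(s)-\mathsf M(s')\big)\theta.$$

If $\beta(s)=0$, the second equality is (5). Otherwise $s$, $s'-1$ and $s'$ lie in $[n,N]$, and both increments vanish. Thus $v=\mathsf M(s)\theta+w$ is conserved. Lemma 1 gives the model, and (1) gives (4).

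**Step 3: injectivity.** Each transition advances the angle by between $1$ and $2$. From an angle in $[-4,n+4]$, the advance is exactly $1$.

Within $N$ transitions, every trajectory enters $[-2,0]$ modulo $N$. It then makes a *sweep*: one transition from each angle $s_j$ in $(\varphi+\mathbb Z)\cap[0,n]$, for some $\varphi$. A sweep visits every open arc $(4k,4k+4)$. Its increments in $y$ therefore reveal $J_k\theta$ for every still stage, and these determine $\theta$. Assumption 1 holds with $T=2N$.

**Step 4: steering within a sweep.** Use $(s,y,w)$ as coordinates. Once a sweep has begun, its angles do not depend on the parameters. If its $j$-th transition uses $\theta^{(j)}$, the total change in $(y,w)$ is

$$\sum_j\Big(\mathsf J(s_j)\theta^{(j)},\ \big(\mathsf M(s_j)-\mathsf M(s_j+1)\big)\theta^{(j)}\Big).$$

Suppose $(\xi,\eta)\in\mathbb R^d\times V$ is orthogonal to all such changes. Then

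$$\xi^\top\mathsf J(s_j)+\eta^\top\big(\mathsf M(s_j)-\mathsf M(s_j+1)\big)=0\quad\text{for every }j.$$

The still stages force $\xi=0$. Summing over the angles in $(4k,4k+4)$ then gives $\eta^\top(M_k^--M_k^+)=0$ for every $k$, so $\eta=0$. A sweep can therefore end at any prescribed $(y,w)$.

**Step 5: steering the angle.** With $\theta=0$, the pair $(y,w)$ is constant. The lifted angle moves by a continuous map with displacement in $[1,2]$, and such a map is onto. Taking preimages of the target, we may assume that its angle $s_*$ lies in $[n+1,n+3]$.

From the initial state, move to $[-2,0]$ and make a sweep that ends with $y_1=\alpha$. Then use $\theta=0$ to cross $[n,N]$. The extra advance contributed by $\beta$ during this crossing is continuous in $\alpha$. It is $0$ at $\alpha=0$. It is at least $1$ at $\alpha=\pi/2$, because the angle must land in $[n+5,n+7]$.

We can therefore choose $\alpha$ so that the angles after the crossing are congruent to $s_*$ modulo $1$. A second sweep sets $(y,w)$ to its target value. At most two further transitions with $\theta=0$ reach $s_*$. This proves Assumption 2. ∎

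When $V\ne0$, the angle can be eliminated. Take linear coordinates on $V$ and replace $(s,z_1)$ by $e^{z_1}(\cos(2\pi s/N),\sin(2\pi s/N))$. This changes only undriven coordinates and makes $\mathcal X$ a connected open subset of Euclidean space. Below, $V=0$ occurs only for graphs that already violate (2).

**Lemma 3 (Hidden Cancellations).** *Let $\mathcal A\subseteq\mathbb R^{\mathcal G}$ be a subspace containing a matrix of full support. Let $Q$ be invertible and let $K$ be a set of parameters. Suppose that:*

1. *for each $j\in K$, there are a full-support $A_j\in\mathcal A$ and a vector $\xi_j$ with $\xi_j^\top A_j=e_j^\top$;*
2. *$\mathcal A+\sum_{j\in K}\mathcal AE_{jj}=\mathbb R^{\mathcal G}$.*

*Then some admissible $C^\infty$ system with graph $\mathcal G$ satisfies Assumption 4 and has an exact model with*

$$\nabla_{\hat\theta}\hat f\in\mathcal AQ,\qquad \nabla_\theta v=Q^{-1}D(x).$$

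*Here $D(x)$ is positive diagonal, and $D_{jj}$ is non-constant for $j\in K$.*

*Proof.* The full-support matrices form a non-empty open subset of $\mathcal A$, so they contain a basis $\mathcal B$. Put $D_j(t)=\mathrm{Id}+tE_{jj}$. For $j\in K$, the following data form a stage:

$$M^-=Q^{-1},\quad M^+=Q^{-1}D_j(1),\quad J(t)=A_jD_j(t),\quad L(t)=-\frac{Q^{-1}e_j\xi_j^\top}{1+t}.$$

Indeed, $L(t)J(t)=-Q^{-1}E_{jj}=M^--M^+$.

For each $j\in K$, list this stage, then the still stages $[AD_j(1),Q^{-1}D_j(1)]$ for $A\in\mathcal B$, and then the reverse stage. Finish with $[A,Q^{-1}]$ for $A\in\mathcal B$.

By hypothesis 2, the matrices $J$ of the still stages span $\mathbb R^{\mathcal G}$. Since $\mathcal G$ has no isolated vertex, the list is a schedule, and its realisation satisfies Assumption 3. Every $J(t)$ has full support, which gives Assumption 4. Finally, every $J(t)M(t)^{-1}$ equals $AQ$ for some $A\in\mathcal A$. ∎

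**Lemma 4 (Minimal Violations).** *Suppose $\mathcal G$ satisfies (2), and let $I$ be an inclusion-minimal set of at least two parameters that violates (3). Let $R=U(I)$ if this is non-empty, and otherwise let $R$ consist of one child of $I$. Put $Z=\mathrm{Ch}(I)\setminus R$ and*

$$\mathcal A=\Big\{A\in\mathbb R^{\mathcal G}:\ \sum_{i\in I}A_{ai}=0\ \text{ for all }a\in Z\Big\}.$$

*For every $j\in I$, there are a full-support $A\in\mathcal A$ and a vector $\xi$ with $\xi^\top A=e_j^\top$.*

*Proof.* By (2), if a parameter has only one child, that child has no other parent. No such parameter $k$ lies in $I$. If $I=\{i,k\}$, then $|U(I)|=|\mathrm{Ch}(i)|+1$, so (3) would hold. If $|I|\ge3$, removing $k$ would reduce $|U(I)|$ without changing the largest child count, contradicting minimality.

Thus every member of $I$ has at least two children. By construction, every member of $Z$ has at least two parents in $I$.

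Form a multigraph $\Gamma$ from the edges of $\mathcal G$ at $I$. Merge $R$ into one vertex $*$ and add an extra edge from $j$ to $*$. We claim that at least two edges leave every non-empty $Y\subseteq I\cup Z$.

Suppose at most one edge leaves $Y$, and put $I'=Y\cap I$. This set is non-empty, because each vertex of $Z$ has at least two edges. Every $a\in U(I')$ supplies a distinct leaving edge. If $a\notin Y$, take its edge from $I'$. If $a\in Y$, take an edge from one of its other parents in $I$. Hence $|U(I')|\le1$.

It follows that $I'$ is not a singleton and that it violates (3). By minimality, $I'=I$. But then both the extra edge and an edge into $R$ leave $Y$. This contradiction proves the claim.

Consequently every edge of $\Gamma$ lies on a cycle. Orient all edges away from $I$. A generic linear combination of the unit flows around cycles is a real circulation that is non-zero on every edge. For $i\in I$, let $A_{ai}$ be its value on the edge $(a,i)$. Conservation of flow shows that:

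- $\sum_{i\in I}A_{ai}=0$ for each $a\in Z$;
- each column in $I\setminus\{j\}$ sums to zero;
- column $j$ has a non-zero sum, which balances the extra edge.

Fill each column outside $I$ with non-zero entries on its edges. Choose them to sum to zero whenever there are at least two. Let $\xi_a=0$ if $a$ is the only child of some parameter, and $\xi_a=1$ otherwise. Then $\xi^\top A$ is a non-zero multiple of $e_j^\top$, and rescaling $\xi$ completes the proof. ∎

### B.2 Proof of Theorem 1

**Step 1: a point of full rank.** Fix $x_0$. The derivative of $h(x_0,\cdot)$ has constant rank near any point where its rank is maximal. By the rank theorem and injectivity, this maximal rank is $p$. Fix such a point $\theta$, put $\hat\theta=v(x_0,\theta)$, and take all differentials with respect to $\theta$ there.

Let $W_t$ be the span of the covectors $dx_{u,a}$ with $u\le t$. Then $W_0=0$ and $\dim W_T=p$. Choose a set $B$ of $p$ pairs $(t,a)$ such that, for each $t<T$, the corresponding $dx_{t+1,a}$ form a basis of $W_{t+1}/W_t$.

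**Step 2: two invertible matrices.** The system and the model generate the same trajectory, so the chain rule gives

$$dx_{t+1,a}\equiv\nabla_\theta f_a(x_t,\theta)\,d\theta\equiv\nabla_{\hat\theta}\hat f_a(x_t,\hat\theta)\,d\hat\theta\pmod{W_t}.$$

Changing each chosen covector by an element of its $W_t$ leaves a basis of $W_T$. Hence the two $p\times p$ matrices with rows $\nabla_\theta f_a(x_t,\theta)$ and $\nabla_{\hat\theta}\hat f_a(x_t,\hat\theta)$, indexed by $(t,a)\in B$, are invertible.

**Step 3: the lower bound.** Let $S$ be the set of coordinates that occur in $B$. A non-zero term of the first determinant assigns distinct parents to the members of $B$. Keeping one pair for each $a\in S$ gives a matching in $\mathcal G$, so $|S|\le\nu(\mathcal G)$.

A non-zero term of the second determinant gives $p$ distinct edges of $\hat{\mathcal G}$ into $S$. By (1), each of the other $d-|S|$ driven coordinates also has a parent in $\hat{\mathcal G}$. Therefore

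$$\|\hat{\mathcal G}\|_0\ge p+d-|S|\ge\rho(\mathcal G),$$

which proves part 1.

**Step 4: shears.** For each parameter $i$, choose a child $a_i$ in $\mathcal H$. For any $j$, including $j=i$, let $\Sigma_{ji}$ be the stage

$$M^-=\mathrm{Id},\qquad M^+=\mathrm{Id}+E_{ji},\qquad J=E_{a_ii},\qquad L=-E_{ja_i}.$$

Row $i$ of $M(t)$ is a positive multiple of $e_i^\top$, so $JM(t)^{-1}$ is a positive multiple of $J$. During this stage and its reverse, both the system and the model use only the edge $(a_i,i)\in\mathcal H$.

**Step 5: the schedule.** Concatenate the following blocks, each of which starts and ends at $M=\mathrm{Id}$.

1. For all $i,j$, take $\Sigma_{ji}$ and its reverse.
2. For each $(a,i)\in\mathcal G\setminus\mathcal H$, choose $j$ with $(a,j)\in\mathcal H$. Take $\Sigma_{ji}$, then $[E_{aj}+E_{ai},\mathrm{Id}+E_{ji}]$, then the reverse of $\Sigma_{ji}$.
3. For each $(a,i)\in\mathcal H$, take $[E_{ai},\mathrm{Id}]$.

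Since $\mathcal H$ touches every vertex, the blocks of type 3 make this a schedule. Apply Lemma 2.

**Step 6: the two graphs.** The system's Jacobians lie in $\mathbb R^{\mathcal G}$, and those of the still stages span it. In a still stage of type 2, the model's Jacobian is a multiple of $E_{aj}$, because

$$E_{aj}+E_{ai}=E_{aj}(\mathrm{Id}+E_{ji}).$$

So the model's Jacobians lie in $\mathbb R^{\mathcal H}$, and those of type 3 span it. Both systems are admissible and have the required graphs. By the blocks of type 1, no entry of $\nabla_\theta v$ vanishes identically. ∎

### B.3 Extension to Local Causal Graphs

*Proof of Corollary 1.* Form the list in Step 5 for each pair $(\mathcal G_l,\mathcal H_l)$. Let $i$ range over the parameters that $\mathcal G_l$ touches, and choose $a_i$ in $\mathcal H_l$. If $\mathcal G_l$ is empty, use the single stage $[0,\mathrm{Id}]$.

The $\mathcal H_l$ together touch every vertex, so the concatenated lists form a schedule. Let $\mathcal X_l$ consist of the states whose angle lies in the interior of the interval assigned to list $l$. Step 6 applies in each region and gives properties 1 and 3. At every state, the model's Jacobian has at most one non-zero entry, and it vanishes when the system's does. This gives property 2. ∎

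### B.4 Proof of Theorem 2

**Step 1: sufficiency.** Assume (3). Take a point where $J=\nabla_\theta f$ has full support, and put $C=(\nabla_\theta v)^{-1}$. Let $I_j$ be the support of column $j$ of $C$. Since $C$ is invertible, there is a permutation $\pi$ with $\pi(j)\in I_j$ for every $j$.

For $a\in U(I_j)$, the sum $(JC)_{aj}$ has exactly one non-zero term. By (1) and (3),

$$\|\hat{\mathcal G}\|_0\ge\sum_j|U(I_j)|\ge\sum_j|\mathrm{Ch}(\pi(j))|=\|\mathcal G\|_0.$$

The second inequality is strict unless every $I_j$ is a singleton. Thus $\nabla_\theta v$ is monomial on a dense set. An invertible limit of monomial matrices is monomial, so the same holds everywhere.

**Step 2: necessity when (2) fails.** Suppose $\mathrm{Ch}(k)\subseteq\mathrm{Ch}(j)$ with $k\ne j$. Apply Lemma 3 with $\mathcal A=\mathbb R^{\mathcal G}$, $K=\varnothing$ and $Q=\mathrm{Id}+E_{kj}$. Then $\mathcal AQ\subseteq\mathbb R^{\mathcal G}$, so the model has no additional edges. The matrix $Q^{-1}D$ is not monomial.

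**Step 3: necessity when (2) holds.** Suppose (3) fails, and take $I,R,Z,\mathcal A$ from Lemma 4. That lemma supplies hypothesis 1 of Lemma 3 with $K=I$.

For hypothesis 2, consider an edge $(a,j)$. If $j\notin I$ or $a\in R$, then $E_{aj}\in\mathcal A$. Otherwise $a$ has another parent $k\in I$, and

$$E_{aj}=(E_{aj}-E_{ak})E_{jj}\in\mathcal AE_{jj}.$$

Let $i_*\in I$ have the most children. Obtain $Q$ from $\mathrm{Id}$ by replacing column $i_*$ with the indicator vector of $I$. This matrix is invertible and not monomial.

For $A\in\mathcal A$, column $i_*$ of $AQ$ is supported in $R$, and the other columns are those of $A$. The model given by Lemma 3 therefore satisfies

$$\|\hat{\mathcal G}\|_0\le\|\mathcal G\|_0-|\mathrm{Ch}(i_*)|+|R|\le\|\mathcal G\|_0.$$

Its matrix $\nabla_\theta v=Q^{-1}D$ is nowhere monomial.

**Step 4: state dependence remains.** Assume (3), and let $A$ have full support. If $\gamma\ne0$ has support $I$, then $A\gamma$ is non-zero on the non-empty set $U(I)$. So $A$ has full column rank, and every $e_j^\top$ lies in its row space.

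Apply Lemma 3 with $\mathcal A=\mathbb R^{\mathcal G}$, $Q=\mathrm{Id}$ and $K=\{1,\dots,p\}$. By (1), the model has graph $\mathcal G$. Every $\partial v_j/\partial\theta_j$ varies with the state. ∎

*Proof of Corollary 2.* Under (3), $U(I)$ is non-empty for every non-empty $I$. We can therefore order the parameters as $i_1,\dots,i_p$ and choose coordinates $a_k$ so that $i_k$ is the only parent of $a_k$ among $i_k,\dots,i_p$. The $a_k$ are distinct, so $p\le d$.

If $p=d$, they exhaust the coordinates, and $a_p$ is the only child of $i_p$. Applied to pairs, (3) implies (2), so $a_p$ has no other parent. Repeating the argument for $i_{p-1},\dots,i_1$ shows that $\mathcal G$ is a perfect matching. ∎

### B.5 Proof of Theorem 3

**Step 1: a predictor.** Let $\vartheta(u,x)$ be the unique parameter with $f(u,\vartheta(u,x))=x$, and put

$$P(u,x)=f(x,\vartheta(u,x)).$$

Both maps have the regularity of $f$. If $P(u,x)=x$ for all $u,x$, then $\vartheta(u,x)=\vartheta(x,x)$ would be independent of $u$. Then $f$ would be independent of the state, contrary to assumption.

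Hence there are points $o,c$ with $P(o,c)\ne c$. They are distinct, since $P(c,c)=c$. For a constant $\kappa>0$ to be chosen, put

$$\delta=\tfrac12|P(o,c)-c|,\qquad \lambda(x)=1+\kappa e^{-\kappa|x-c|^2}.$$

**Step 2: the memory and the model.** Let $\mu=(u,z)\in\mathbb R^{2p}$ evolve by

$$u'=x,\qquad z'=z+\lambda(u)x-\lambda(x)P(u,x).$$

Neither update involves $\theta$. The quantity $q=z+\lambda(u)x$ satisfies

$$q'=q+\lambda(x)\big(x'-P(u,x)\big).\tag{6}$$

Define $v=q'=z'+\lambda(x)f(x,\theta)$. At each state this is a diffeomorphism of $\mathbb R^p$ as a function of $\theta$. With $\theta$ fixed, $x''=P(x,x')$, so (6) gives $q''=q'$. Thus $v$ is conserved. The model from Lemma 1 has the same memory updates, together with

$$x'=\frac{\hat\theta-z'}{\lambda(x)}.$$

Since $z'$ depends only on the current state, its graph is diagonal. Assumption 1 holds with $T=1$.

**Step 3: loops that move the memory.** Use $(x,u,q)$ as coordinates. By choosing the parameters, we can prescribe any sequence of future values of $x$. Start with $u=x=o$ and visit

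$$c,\quad \xi=P(o,c)+\eta,\quad o,\quad o,\qquad\text{where }|\eta|\le\delta.$$

This returns to $u=x=o$. By (6), it adds $(1+\kappa)\eta+F_\kappa(\eta)$ to $q$, where

$$F_\kappa(\eta)=\lambda(o)\big(c-P(o,o)\big)+\lambda(\xi)\big(o-P(c,\xi)\big)+\lambda(o)\big(o-P(\xi,o)\big).$$

We have $o\ne c$, $|\xi-c|\ge\delta$ and $\kappa e^{-\kappa\ell^2}\le\ell^{-2}$ for $\ell>0$. So $|F_\kappa(\eta)|\le C$ on the ball $|\eta|\le\delta$, with $C$ independent of $\kappa$.

Choose $\kappa$ with $(1+\kappa)\delta\ge C+1$. For any $|\omega|\le1$, the continuous map

$$\eta\mapsto\frac{\omega-F_\kappa(\eta)}{1+\kappa}$$

sends this ball into itself. By Brouwer's theorem it has a fixed point, and the corresponding loop adds exactly $\omega$ to $q$. Repeating such loops adds any vector.

**Step 4: path connectedness.** From any state, two transitions give $u=x=o$. From there, two transitions give any prescribed pair $(u,x)$. By (6), they change $q$ by an amount that does not depend on $q$. Inserting the loops of Step 3 between these two moves reaches any prescribed $q$ as well. This proves Assumption 2. ∎
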